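\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}
\newcommand\TV{{\sf TV}}
\let\hat\widehat

\title{Confidence Bands via Bootstrapping\\ an Arbitrary Debiased Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap confidence bands are normally justified by showing that the estimator is uniformly close to a linear one and that the bootstrap is consistent. We construct a band that needs neither property. It is the usual $L_\infty$ bootstrap band, widened by two corrections that are also computed from the bootstrap. The only assumption on the estimator is pointwise: at each point, its bootstrap replicate falls on each side of the target with probability at least $\kappa$. The estimator may be nonlinear or discontinuous. We prove finite-sample coverage bounds that do not depend on the estimator or on the index set, in two models: Gaussian noise with known covariance, and IID data under the empirical bootstrap, with the estimator computed from a histogram that has $o(\sqrt n)$ cells of comparable probability. In the Gaussian model, with suitable tuning, the coverage is asymptotically exact for debiased linear smoothers. In both models, any estimator whose replicate attains the pointwise minimax rate on a H\"older ball gives an asymptotically honest band on every smaller ball (with densities bounded away from zero). Examples show that the correction for nonlinearity cannot be omitted, and that the result fails if the bootstrap perturbation is multiplied by any positive constant other than one.
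\end{abstract}

\section{Introduction}

The error of a nonparametric estimator consists of bias and stochastic variation. \citet{cc19} proposed dealing with the two separately: remove the bias by the correction of \citet{ccf18}, then bootstrap the $L_\infty$ error of the corrected estimator. The bias estimate need not be consistent, because the bootstrap accounts for the noise it introduces. They proved that the resulting bands are valid for kernel density and local polynomial estimators.

Nothing in this recipe refers to kernels, so it is natural to ask how far it extends. \emph{If the bias of an estimator is under control at each point, does bootstrapping its $L_\infty$ error give a simultaneous band?} The usual proofs cannot answer this question. They approximate the estimator by an empirical process, uniformly and with a small remainder, and then prove that the bootstrap is consistent. Shape constraints, thresholding and unstable tuning rules can destroy the linear approximation. For some such estimators the bootstrap is inconsistent even at a single point \citep{andrews00,kosorok08,sbw10}.

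In this paper we show that, in two basic models, the answer is yes for every measurable estimator once two computable corrections are added. Let $T$ be the estimator and $\theta$ the target. Our band is
\begin{equation}\label{eq:band}
T(Y)\ \pm\ \big(\hat t_{1-\alpha}+\hat b+3\hat e\big).
\end{equation}
Here $\hat t_{1-\alpha}$ is the bootstrap quantile of the $L_\infty$ error, as in \citet{cc19}. The term $\hat b$ is a pointwise bootstrap quantile that allows for the remaining bias. The term $\hat e$ is a quantile of second differences of $T$ along two bootstrap perturbations, and it is zero when $T$ is linear.

The validity of \eqref{eq:band} uses no expansion, limiting distribution, convergence rate, entropy bound, anti-concentration, symmetry or continuity of the estimator. We assume only that, at each point separately, the bootstrap replicate falls on each side of the target with probability at least $\kappa$. For the pointwise median of the replicate this holds automatically with $\kappa=1/2$. Thus the bootstrap always accounts for the stochastic variation, simultaneously over all points, and only the pointwise bias is left to be checked.

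\emph{Main Contributions.}
\begin{itemize}
\item Under Gaussian noise with known covariance, we prove a finite-sample coverage bound for \eqref{eq:band} that is the same for all estimators and index sets (Theorem~\ref{thm:main}).
\item We prove the corresponding bound for the empirical bootstrap and any function of a histogram whose cells are not too small (Theorem~\ref{thm:efron}).
\item We bound the width. In the Gaussian model we also bound the two-sided coverage error for approximately linear estimators, and it tends to zero for debiased linear smoothers (Theorem~\ref{thm:width}).
\item We show that pointwise rate optimality of the replicate implies the condition on the bias in the interior of the function class (Theorem~\ref{thm:rate}). This applies to multiple isotonic regression, and to binned kernel density estimators with any bandwidth selector of the conventional order (Corollaries~\ref{cor:iso} and~\ref{cor:kde}).
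\item We show that $\hat e$ cannot be dropped and that the bootstrap perturbation cannot be rescaled (Theorem~\ref{thm:neg}).
\end{itemize}

\emph{Related Work.}
The theory of bootstrap bands rests on approximations for maxima of sums \citep{cck14,cck17}; see \citet{koike24} and \citet{cmu26} for recent refinements. \citet{abr10} gave finite-sample resampling regions in general norms for a mean vector. For irregular estimators, the standard approach is to restore consistency by changing the resampling scheme \citep{pr94,fs19,cjn20}, which requires a limiting distribution.

The closest work in its assumptions is the HulC of \citet{kbw24}, which also needs only a bound on median bias; see \citet{jk23} for its multivariate form. It splits the sample into batches. Under coordinatewise assumptions its rectangular hull uses a number of batches logarithmic in the number of coordinates, and it does not reduce to the usual band for linear estimators. \citet{wainwright25} refits a black-box predictor on perturbed data to bound its prediction error, under a non-expansiveness condition.

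Several ingredients of our argument are borrowed. \citet{beran97} proposed diagnosing bootstrap failure from the sensitivity of the bootstrap distribution to the data, and $\hat e$ measures a sensitivity of this kind. Evaluating an independent sample at the point where the first sample errs is the symmetrization idea of \citet{vc71}. Comparing increments at two points through their sum comes from linearity testing \citep{blr93}. We also use the reverse hypercontractive inequality of \citet{borell82}, and a normal approximation to the multinomial of the type introduced by \citet{carter02}.

\emph{Outline.}
Section~\ref{sec:setup} describes the two models and Section~\ref{sec:band} defines the band. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:discuss} discusses their limitations. All proofs are in the appendices.

\section{Estimator and Bootstrap}\label{sec:setup}

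The data are a random vector $Y\in\R^N$. An estimator is a family $T=(T_x)_{x\in\K}$ of Borel functions $T_x:\R^N\to\R$, and the target is a nonrandom function $\theta=(\theta_x)_{x\in\K}$. We write $\|f\|_\infty=\sup_{x\in\K}|f_x|$. To avoid measurability questions we take $\K$ countable; for continuous functions one can use a dense subset of the domain. Any data-driven tuning is part of $T$, so it is repeated in every replicate.

A bootstrap replicate is $T(Y+Z)$, where the perturbation $Z$ is generated in one of the following two ways.

\subsection{Gaussian Model}

Here $Y=\mu+W$, where $\mu\in\R^N$ is unknown and $W\sim N(0,\Sigma)$ with $\Sigma$ known. The perturbation $Z\sim N(0,\Sigma)$ is independent of $Y$. The main example is fixed design regression, $Y_i=f(x_i)+W_i$ for $i=1,\ldots,n$, with $\theta=f$.

The perturbation is added to the data and not to the fitted values. Unconditionally, the replicate is therefore the estimator applied to data with twice the noise variance.

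\subsection{Sampling Model}

Here $X_1,\ldots,X_n$ are IID from an unknown distribution on any space. The space is partitioned into $k\ge2$ fixed cells, with unknown probabilities $p_1,\ldots,p_k>0$, and $Y$ is the vector of cell counts. Let $Y^*$ be the counts of a sample drawn by the empirical bootstrap, and put $Z=Y^*-Y$. The estimator may be defined arbitrarily on vectors that are not counts. Our bound involves
\[
\rho=\sum_{j=1}^k\frac1{np_j}.
\]
For cells of comparable probability, $\rho\to0$ exactly when $k=o(\sqrt n)$. The main example is a density estimator computed from finely binned data.

\section{Confidence Bands}\label{sec:band}

Let $Z$ and $Z'$ be two perturbations, independent given $Y$, and let $P^*$ denote probability given $Y$. The $u$ quantile of a random variable $S$ is $\inf\{s:P(S\le s)\ge u\}$. Besides the level $\alpha\in(0,1)$, the band uses two numbers $\kappa_0\in(0,1/2)$ and $\delta\in(0,1)$. Figure~\ref{fig:alg} gives the construction.

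\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
\begin{center}{\sc Confidence Band from an Arbitrary Estimator}\end{center}
\begin{enumerate}
\item Let $\hat t_{1-\alpha}$ be the $1-\alpha$ quantile of $\|T(Y+Z)-T(Y)\|_\infty$ under $P^*$.
\item Let $\hat b$ be the smallest $b\ge0$ such that, for all $x\in\K$ and both signs,
\[
P^*\big(\pm\{T_x(Y+Z+Z')-T_x(Y)\}>b\big)\le\kappa_0 .
\]
\item For each $Z$ and each $x$, take the $1-\delta$ quantile over $Z'$ of
\[
\big|T_x(Y+Z+Z')-T_x(Y+Z)-T_x(Y+Z')+T_x(Y)\big|.
\]
Take the supremum of these quantiles over $x$. Let $\hat e$ be the $1-\delta$ quantile over $Z$ of this supremum.
\item With $\hat R=\hat t_{1-\alpha}+\hat b+3\hat e$, output
\[
\hat C_{1-\alpha}(x)=\big[T_x(Y)-\hat R,\ T_x(Y)+\hat R\big].
\]
\end{enumerate}
}}
\caption{Construction of the band. It uses only evaluations of $T$.}
\label{fig:alg}
\end{figure}

In Step 3 the quantile over $Z'$ is taken before the supremum over $x$. This is why $\hat e$ can be bounded by pointwise bootstrap deviations. Two choices of $(\kappa_0,\delta)$ will be useful.
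\begin{itemize}
\item[(T1)] For estimators with negligible bias, take $\kappa_0=1/2-1/\log n$ and $\delta=(\log n)^{-5}$.
\item[(T2)] For estimators whose bias may be comparable to their noise, take $\kappa_0=\delta=1/\log n$.
\end{itemize}

\begin{remark}
The set $\K$ has no structure. Taking it to be a countable norming set of linear functionals gives confidence balls in any separable normed space. Applying the construction to $T_x/w_x$, with fixed weights $w_x>0$, gives bands of variable width.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Coverage}

We call an estimator debiased if it satisfies the following condition.

\medskip\noindent{\bf Assumption.}
\begin{itemize}
\item[(B)] There is $\kappa\in(0,1/2]$ such that, for every $x\in\K$,
\[
P\big(T_x(Y+Z)\le\theta_x\big)\ge\kappa\qquad\text{and}\qquad P\big(T_x(Y+Z)\ge\theta_x\big)\ge\kappa .
\]
\end{itemize}

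The probabilities in (B) are unconditional and concern one point at a time. For a linear estimator in the Gaussian model, (B) says that the bias at each point is at most $\sqrt2\,\Phi^{-1}(1-\kappa)$ standard deviations.

\begin{thm}[Coverage in the Gaussian model]\label{thm:main}
Assume (B) in the Gaussian model, and let $\nu=\kappa-\kappa_0>0$. Then, for every $N,\mu,\Sigma,\K$ and $T$,
\[
P\big(\theta_x\in\hat C_{1-\alpha}(x)\ \ \forall x\in\K\big)\ \ge\ 1-\alpha-7\left(\frac{\delta}{\nu^4}\right)^{1/6}.
\]
\end{thm}

If $\theta_x$ is a median of $T_x(Y+Z)$, the theorem applies with $\kappa=1/2$ and assumes nothing about $T$. When $\kappa$ is known, the remainder is chosen by the user and can be subtracted from $\alpha$ in advance. The remainder tends to zero under (T1) if $\kappa\ge1/2-1/(2\log n)$, and under (T2) if $\kappa$ is any fixed positive number, known or not.

The proof starts from an identity. Put $F(w)=T(\mu+w)$, and let $\Delta_w(z)=F(w+z)-F(w)$ be the bootstrap deviation when the noise in the data is $w$ and the perturbation is $z$. For all $w,z,v$,
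\begin{equation}\label{eq:id}
F(w)-F(v)=\Delta_z(w)-\Delta_z(v)+\big\{\Delta_v(z)-\Delta_w(z)\big\}.
\end{equation}
We use \eqref{eq:id} at a point $x$ where $F_x(w)$ is far from $\theta_x$, with $v$ chosen so that $F_x(v)$ lies on the other side of $\theta_x$. In the first term on the right, the actual noise $w$ acts as a bootstrap perturbation of another data set, so this term is governed by $\hat t_{1-\alpha}$. The second term is governed by $\hat b$.

The third term is the difficult one, because $\hat e$ describes $T$ only around the observed data. We bound it by three second differences, along a path $w,\ w+u,\ u,\ v$. Reverse hypercontractivity shows that such paths reach most values of $v$, even if $\hat e$ is small for only a small fraction of the data sets $u$.

\begin{thm}[Coverage of the empirical bootstrap]\label{thm:efron}
Assume (B) in the sampling model, and let $\nu=\kappa-\kappa_0>0$. There is a universal constant $C$ such that, for every $\K$ and $T$,
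\[
P\big(\theta_x\in\hat C_{1-\alpha}(x)\ \ \forall x\in\K\big)\ \ge\ 1-\alpha-C\left(\frac{\delta+\rho^{1/4}}{\nu^4}\right)^{1/6}.
\]
\end{thm}

\subsection{Width}

Let $\omega(u)$ be the supremum, over $y\in\R^N$ and $x\in\K$, of the $1-u$ quantile of $|T_x(y+Z)-T_x(y)|$ under $P^*$. It is the largest \emph{pointwise} bootstrap radius. Let $\mathcal Y=\{Y,\,Y+Z,\,Y+Z',\,Y+Z+Z'\}$.

\begin{thm}[Width and exactness]\label{thm:width}
Let $\delta^2<\min(\alpha,\kappa_0)$.
\begin{itemize}
\item[(a)] In either model, suppose that $\max_{y\in\mathcal Y}\|T(y)-\theta\|_\infty\le\eta$ with probability at least $1-\pi$. Then $\hat R\le16\eta$ with probability at least $1-\pi/\delta^2$.
\item[(b)] In either model, $\hat b+3\hat e\le2\omega(\kappa_0/2)+6\omega(\delta/2)$.
\item[(c)] In the Gaussian model, let $L=(L_x)$ be a family of linear functionals, and put $\sigma^2=\sup_x{\sf Var}(L_xW)<\infty$. Suppose that $\max_{y\in\mathcal Y}\|T(y)-\theta-L(y-\mu)\|_\infty\le\eta$ with probability at least $1-\pi$. Then, with $\xi=17\eta+\sqrt2\,\sigma\,\Phi^{-1}(1-\kappa_0+\delta^2)$,
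\[
\Big|P\big(\theta_x\in\hat C_{1-\alpha}(x)\ \ \forall x\in\K\big)-(1-\alpha)\Big|
\le\delta^2+\frac{\pi}{\delta^2}+\sup_tP\big(\big|\|LW\|_\infty-t\big|\le\xi\big).
\]
\end{itemize}
\end{thm}

Part (a) says that the band shrinks at the uniform convergence rate of the estimator and its replicates.

For part (b), consider the Gaussian model and suppose that each $T_x$ is a uniformly Lipschitz function of a bounded number of linear statistics with standard deviation at most $\sigma$. A soft-thresholded smoother and the maximum of several smoothers are examples. Under (T1) or (T2) the two corrections are then $O(\sigma\sqrt{\log\log n})$, while the radius of a kernel band has order $\sigma\sqrt{\log n}$.

For part (c), use (T1). Suppose that $\K$ has polynomially many points, that the variances of the $L_xW$ are comparable, that $\eta=o(\sigma/\sqrt{\log n})$ and that $\pi=o(\delta^2)$. Then $\xi=o(\sigma/\sqrt{\log n})$. By Nazarov's inequality \citep[Lemma A.1]{cck17} the last term in (c) is $O(\xi\sqrt{\log n}/\sigma)$, so the coverage tends to $1-\alpha$. This includes linear smoothers whose bias is polynomially smaller than their noise, which is what the debiasing in \citet{cc19} is designed to achieve. The general guarantee thus has no asymptotic cost in the regular case.

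\subsection{Rate-Optimal Estimators}

We now verify (B) when the target is the true function $f$ on $[0,1]^d$. Fix $c\in(0,1/2)$ and let $\K\subset[c,1-c]^d$. We consider two problems.
\begin{itemize}
\item \emph{Regression.} This is the Gaussian model with design $\{1/m,\ldots,1\}^d$, $n=m^d$, and IID errors with a fixed known positive variance.
\item \emph{Density estimation.} This is the sampling model with $k=o(\sqrt n)$ cells of equal volume.
\end{itemize}
Let $\Sigma(s,L)$ be the ball of radius $L$ in the H\"older space $C^s([0,1]^d)$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(R1)] There are a class $\cF$ and constants $s,C_0>0$ such that, for all large $n$,
\[
\sup_{f\in\cF}\ \sup_{x\in\K}\ P_f\big(|T_x(Y+Z)-f(x)|>C_0n^{-s/(2s+d)}\big)\le1/2 .
\]
\item[(R2)] For some $L_0>0$, the class $\cF_0$ satisfies $f+g\in\cF$ whenever $f\in\cF_0$ and $g\in\Sigma(s,L_0)$ has integral zero. In density estimation, the members of $\cF_0$ are also uniformly bounded away from zero.
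\end{itemize}

(R1) says that the replicate attains the pointwise minimax rate of a H\"older ball. (R2) says that $\cF_0$ lies in the interior of $\cF$. For instance, $\cF_0$ may be a H\"older ball of smaller radius than $\cF$.

\begin{thm}[Honest bands from pointwise rates]\label{thm:rate}
Assume (R1--2) in regression or in density estimation, and use (T2). Then
\[
\liminf_{n\to\infty}\ \inf_{f\in\cF_0}P_f\big(f(x)\in\hat C_{1-\alpha}(x)\ \ \forall x\in\K\big)\ge1-\alpha .
\]
\end{thm}

The construction of the band does not use $s$, $C_0$ or $L_0$, and the estimator need not be undersmoothed or corrected. We give two examples. The first is the max--min estimator of a monotone function \citep{fln20,dz20}, which is the isotonic least squares estimator when $d=1$.

\begin{cor}[Multiple isotonic regression]\label{cor:iso}
In regression, let $\K$ be the set of design points in $[c,1-c]^d$, and let
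\[
T_x(y)=\max_{u\le x}\ \min_{v\ge x}\ \bar y_{[u,v]},
\]
where $u,v$ are design points and $\bar y_{[u,v]}$ is the average over the rectangle $[u,v]$. Let $\cF_0$ consist of the $C^1$ functions whose partial derivatives all lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Under (T2), the conclusion of Theorem~\ref{thm:rate} holds, and $\hat R=O_P\big((\log n/n)^{1/(d+2)}\big)$ uniformly over $\cF_0$.
\end{cor}

Bands of this order are available from multiscale constructions designed for the problem \citep{dumbgen03,dms24}. Here they come from resampling the estimator itself, with no distribution theory.

\begin{cor}[Arbitrary bandwidth selectors]\label{cor:kde}
In density estimation with $d=1$, let the cells be $k$ equal intervals with $n^{3/10}\le k=o(\sqrt n)$. Let $M$ be a symmetric, compactly supported $C^1$ kernel with integral one. Let $T_x$ be the convolution at $x$ of the histogram with $\hat h^{-1}M(\cdot/\hat h)$, where $\hat h$ is any function of $x$ and of the counts with values in $[c_1n^{-1/5},c_2n^{-1/5}]$, for fixed $0<c_1\le c_2$. Under (T2), the conclusion of Theorem~\ref{thm:rate} holds for the densities in $\Sigma(2,L)$ that are bounded below by a fixed positive constant.
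\end{cor}

The kernel may be an ordinary or a debiased one. Unlike in \citet{cc19}, no smoothness beyond order two is assumed, and the selector may be local and need not be close to any deterministic sequence. In return, the band includes the two corrections and may be conservative.

\subsection{Necessity}

In the Gaussian model, the analogue of the $m$ out of $n$ bootstrap perturbs the data by $\tau Z$, with $\tau=\sqrt{n/m}$, and divides the resulting deviation by $\tau$. Let $\hat t^{\,(\tau)}_{1-\alpha}$ be the $1-\alpha$ quantile of $\tau^{-1}\|T(Y+\tau Z)-T(Y)\|_\infty$ under $P^*$.

\begin{thm}[The correction and the scale are both needed]\label{thm:neg}
Let $Y\sim N(0,I_n)$, $\K=\{1,\ldots,n\}$ and $\theta=0$.
\begin{itemize}
\item[(a)] The estimator $T_j(y)=\max(y_j,0)$ satisfies (B) with $\kappa=1/2$. Under (T1),
\[
P\big(\|T(Y)-\theta\|_\infty\le\hat t_{1-\alpha}+\hat b\big)\to(1-\alpha)^2 .
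\]
\item[(b)] For every $\tau>0$ with $\tau\ne1$, there are $\epsilon>0$ and odd, uniformly Lipschitz functions $g_n$ with the following property. Each $g_n$ is the identity on $[-\epsilon\sqrt{\log n},\epsilon\sqrt{\log n}]$, and the estimator $T_j(y)=g_n(y_j)$ satisfies
\[
P\big(\|T(Y)-\theta\|_\infty\le(1+\epsilon)\,\hat t^{\,(\tau)}_{1-\alpha}+\epsilon\sqrt{\log n}\big)\to0 .
\]
\end{itemize}
\end{thm}

The estimator in (b) is symmetric about its target, and the rescaled bootstrap is consistent at each coordinate. Yet the rescaled band has coverage tending to zero, and no correction of size $o(\sqrt{\log n})$ repairs it. With $\tau=1$, Theorems~\ref{thm:main} and~\ref{thm:width}(b) show that a correction of order $\sqrt{\log\log n}$ suffices. Among these schemes, the ordinary bootstrap is therefore the only one whose band is valid for all estimators up to corrections of pointwise size.

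\section{Discussion}\label{sec:discuss}

In the two models considered, pointwise control of the bias is enough for simultaneous bootstrap inference, whatever the estimator. The results have the following limitations.

\begin{itemize}
\item {\bf Constants and computation.} We have not optimized the factor $3$ or the exponents. The numerical bound in Theorem~\ref{thm:main} is informative only for very small $\delta$. Our results concern exact bootstrap quantiles, and we have studied neither the Monte Carlo error in Step 3 nor the performance at moderate sample sizes.
\item {\bf Other models.} Lemma~\ref{lem:core} holds for any known additive noise that satisfies a mixing inequality. For the empirical bootstrap, however, our proof needs binned data with $\rho\to0$. It does not cover arbitrary functions of the raw sample.
\item {\bf Adaptation.} Theorem~\ref{thm:rate} concerns one smoothness class at a time. An estimator that adapts to unknown smoothness need not satisfy (B) uniformly, so there is no conflict with \citet{low97}.
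\end{itemize}

\appendix

\section{Proofs of the coverage bounds}

\subsection{A lemma for additive noise}

In this subsection $Q$ is a probability measure on $\R^N$, the vectors $W,Z,Z'$ are independent with law $Q$, and $V$ has the law of $Z+Z'$. Let $F=(F_x)_{x\in\K}$ be Borel functions and put $\Delta_w(z)=F(w+z)-F(w)$. Let $D(w,w')$ be the supremum over $x$ of the $1-\delta$ quantile of $|\Delta_{w,x}(Z)-\Delta_{w',x}(Z)|$. Thus $D(w,w')\le e$ implies
\begin{equation}\label{eq:D}
P\big(|\Delta_{w,x}(Z)-\Delta_{w',x}(Z)|>e\big)\le\delta\qquad\text{for every }x\in\K .
\end{equation}

\begin{lem}\label{lem:core}
Let $0<4\delta\le a<1$ and $\nu,\psi>0$. Let $t,b,e:\R^N\to[0,\infty]$ be Borel functions. Suppose that, for all $w$, all $x$ and both signs,
\begin{itemize}
\item[(i)] $P(\|\Delta_w(Z)\|_\infty>t(w))\le\alpha$;
\item[(ii)] $P(\pm\Delta_{w,x}(V)>b(w))\le\kappa_0$;
\item[(iii)] $P(D(w,w+Z)>e(w))\le\delta$;
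\item[(iv)] $P(\pm\{F_x(V)-\theta_x\}\le0)\ge\kappa_0+\nu$.
\end{itemize}
Suppose also that
\begin{itemize}
\item[(v)] $P(W\in A,\ W+Z'\in E)\ge\psi$ for all Borel sets with $Q(A)\ge a/2$ and $P(V\in E)\ge\nu$.
\end{itemize}
Then
\[
P\big(\|F(W)-\theta\|_\infty>t(W)+b(W)+3e(W)\big)\le\alpha+2a+4\delta+\frac{4\delta}{a\psi}.
\]
\end{lem}

\begin{proof}
{\bf Reference sets.}
Let $r_0$ and $e_0$ be the $a$ quantiles of $t(W)+b(W)$ and of $e(W)$. Define
\[
\cA=\{w:\|F(w)-\theta\|_\infty>r_0+e(w)+2e_0\},\qquad
\cB=\{t+b\le r_0\},\qquad \cC=\{e\le e_0\}.
\]
Then $Q(\cB)\ge a$ and $Q(\cC)\ge a$, while $Q(t+b<r_0)\le a$ and $Q(e<e_0)\le a$. The probability in the lemma is therefore at most $Q(\cA)+2a$. If $r_0$ or $e_0$ is infinite, then $\cA$ is empty, so we assume that both are finite.

{\bf Connecting $w$ to $\cC$.}
For each $w$ let
\[
\cC_w=\{u\in\cC:\ D(w,w+u)\le e(w)\ \text{ and }\ D(u,u+w)\le e(u)\}.
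\]
Call $w$ \emph{regular} if $Q\{u\in\cC:D(u,u+w)>e(u)\}\le Q(\cC)/4$. By (iii) and Fubini's theorem, the left side has $Q$-average at most $\delta Q(\cC)$. By Markov's inequality, the points that are not regular have measure at most $4\delta$. If $w$ is regular, another use of (iii) gives
\[
Q(\cC_w)\ge\tfrac34Q(\cC)-\delta\ge a/2 .
\]

{\bf Comparing increments.}
Fix a regular $w\in\cA$, and choose $x$ with $|F_x(w)-\theta_x|>r_0+e(w)+2e_0$. The two signs are treated in the same way, so assume that
\begin{equation}\label{eq:big}
F_x(w)-\theta_x>r_0+e(w)+2e_0 .
\end{equation}
For each $z$ define
\[
E_z=\{v:\ |\Delta_{v,x}(z)-\Delta_{w,x}(z)|>e(w)+2e_0\}.
\]
Let $u\in\cC_w$. By (iii), $D(u,u+Z')\le e_0$ except with probability $\delta$. When this holds, the three steps of the path
\[
w,\quad w+u,\quad u,\quad u+Z'
\]
have $D$-lengths at most $e(w)$, $e_0$ and $e_0$. Applying \eqref{eq:D} to each step gives $P(u+Z'\in E_Z)\le4\delta$. Integrating over $u\in\cC_w$,
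\[
\int P(W\in\cC_w,\ W+Z'\in E_z)\,Q(dz)\le4\delta .
\]
By (v), the integrand is at least $\psi$ whenever $P(V\in E_z)\ge\nu$. Hence
\begin{equation}\label{eq:most}
Q\{z:\ P(V\in E_z)\ge\nu\}\le4\delta/\psi .
\end{equation}

{\bf Exchanging noise and perturbation.}
Keep $w$ and $x$ fixed, and take any $z\in\cB$ with $P(V\in E_z)<\nu$. By (ii) and (iv), the event $\{F_x(V)\le\theta_x,\ \Delta_{z,x}(V)\ge-b(z)\}$ has probability at least $\nu$. So there is a point $v\notin E_z$ with $F_x(v)\le\theta_x$ and $\Delta_{z,x}(v)\ge-b(z)$. By \eqref{eq:id} and \eqref{eq:big},
\begin{align*}
\Delta_{z,x}(w)&=F_x(w)-F_x(v)+\Delta_{z,x}(v)-\{\Delta_{v,x}(z)-\Delta_{w,x}(z)\}\\
&>r_0-b(z)\ \ge\ t(z).
\end{align*}
Now consider the set of pairs
\[
\Gamma=\{(w,z):\ z\in\cB,\ \|\Delta_z(w)\|_\infty>t(z)\}.
\]
By \eqref{eq:most}, its section at each regular $w\in\cA$ has measure at least $Q(\cB)-4\delta/\psi$. By (i), its section at each $z\in\cB$ has measure at most $\alpha$. If $q$ is the measure of the regular points of $\cA$, Fubini's theorem gives
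\[
q\,\{Q(\cB)-4\delta/\psi\}\le\alpha\,Q(\cB).
\]
Since $q\le1$ and $Q(\cB)\ge a$, we get $q\le\alpha+4\delta/(a\psi)$. Finally, $Q(\cA)\le q+4\delta$.
\end{proof}

\subsection{The Gaussian model}

We use the following form of reverse hypercontractivity \citep{borell82,mos13}. Let $U,U'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. If $f,g\ge0$ and $p,q\in(0,1)$ satisfy $(1-p)(1-q)\ge\varrho^2$, then
\[
\E f(U)g(U')\ge\{\E f(U)^p\}^{1/p}\{\E g(U')^q\}^{1/q}.
\]
Take $\varrho^2=1/2$ and $p=q=1/4$. For IID centered Gaussian vectors $G,G'$ and all Borel sets $A,E$, this gives
\begin{equation}\label{eq:rhc}
P(G\in A,\ G+G'\in E)\ge\{P(G\in A)\,P(G+G'\in E)\}^4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\epsilon=(\delta/\nu^4)^{1/6}$. We may assume that $\epsilon<1/7$. Apply Lemma~\ref{lem:core} with $Q=N(0,\Sigma)$, $F(w)=T(\mu+w)$, and $t,b,e$ the values of $\hat t_{1-\alpha},\hat b,\hat e$ at $Y=\mu+w$. The second difference in Step 3 equals $\Delta_{w+Z}(Z')-\Delta_w(Z')$. So (i)--(iii) hold by construction, and (iv) is (B).

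Take $a=2\epsilon$. By \eqref{eq:rhc}, (v) holds with $\psi=(\epsilon\nu)^4$. Since $4\delta=4\epsilon^6\nu^4\le\epsilon$, the noncoverage probability is at most $\alpha+4\epsilon+\epsilon+2\epsilon$.
\end{proof}

\subsection{The sampling model}

Put $\lambda_j=np_j$. Choose an integer vector $\mu$ with $\sum_j\mu_j=n$ and $|\mu_j-\lambda_j|\le1$. Let $Q$ be the law of $W=Y-\mu$, let $W'$ be an independent copy of $W$, and let $Q_Y$ be the law of $Z=Y^*-Y$ given $Y$. In this subsection all constants are universal.

\begin{lem}\label{lem:mult}
We have $\E\,\TV(Q_Y,Q)\le C\sqrt\rho$. Moreover, for all sets $A$ and $E$,
\[
P(W\in A,\ W+W'\in E)\ge\{P(W\in A)\,P(W+W'\in E)\}^4-C\sqrt\rho .
\]
\end{lem}

\begin{proof}
We may assume that $\rho$ is small, so every $\lambda_j\ge2$. Label the cells so that $\lambda_k$ is the largest. Then $k/\lambda_k\le k^2/n\le\rho$ by the Cauchy--Schwarz inequality.

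We work on $H=\{v\in\R^k:\sum_jv_j=0\}$, with the first $k-1$ entries as coordinates, and write $|v|_\lambda^2=\sum_{j\le k}v_j^2/\lambda_j$. Let $\gamma_\lambda$ be the centered normal law with the covariance of $Y$. Its density on $H$ is
\[
\phi_\lambda(v)=\sqrt{2\pi n}\,\prod_{j\le k}(2\pi\lambda_j)^{-1/2}\,\exp(-|v|_\lambda^2/2).
\]
Translation by $v\in H$ moves $\gamma_\lambda$ by at most $|v|_\lambda$ in total variation. Let $[v]\in H$ be obtained by rounding the first $k-1$ entries of $v$. Let $U\in H$ be independent of everything else, with its first $k-1$ entries IID uniform on $[-1/2,1/2)$. Then $\E|U|_\lambda^2\le\rho$.

{\bf The data.}
Put $a_j=Y_j-\lambda_j$. The event $\Omega=\{|a_j|\le\lambda_j/2\ \forall j\}$ has probability at least $1-4\rho$. Let $f$ be the probability function of $Y$. On $\Omega$, Stirling's formula and a Taylor expansion give
\[
\log\frac{f(Y)}{\phi_\lambda(a+U)}
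=\sum_j\Big(\frac{a_j^3}{6\lambda_j^2}-\frac{a_j}{2\lambda_j}+\frac{a_jU_j}{\lambda_j}\Big)
+\frac{|U|_\lambda^2}{2}
+O\Big(\rho+\sum_j\frac{a_j^2}{\lambda_j^2}+\sum_j\frac{a_j^4}{\lambda_j^3}\Big).
\]
The last two terms have expectation $O(\rho)$. For any constants $c_j$, the sum $\sum_jc_ja_j$ has mean zero and variance at most $\sum_jc_j^2\lambda_j$. So the two linear sums have second moment $O(\rho)$.

The cubic sum has mean $O(\rho)$. Increasing functions of distinct multinomial counts are nonpositively correlated \citep{jp83}, so its variance is at most $\sum_j\E a_j^6/\lambda_j^4=O(\rho)$.

The density of $a+U$ at its realized value is $f(Y)$. Since $(1-e^{-s})_+\le|s|$, the law of $a+U$ is within $C\sqrt\rho$ of $\gamma_\lambda$ in total variation. Because $|\lambda-\mu|_\lambda^2\le\rho$, the same holds for $W+U$. Rounding shows that $Q$ is within $C\sqrt\rho$ of the law of $[G]$, where $G\sim\gamma_\lambda$.

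{\bf The bootstrap.}
The bound for $a+U$ used only that $\sum_j1/\lambda_j+k/\lambda_k=O(\rho)$. On $\Omega$ it therefore applies conditionally on $Y$, with $Y$ in place of $\lambda$. So the conditional law of $Z+U$ is within $C\sqrt\rho$ of $\gamma_Y$. On $\Omega$, a direct computation from the densities gives
\[
{\sf KL}(\gamma_Y\,\|\,\gamma_\lambda)
=\frac12\sum_j\Big\{\frac{a_j}{\lambda_j}-\log\Big(1+\frac{a_j}{\lambda_j}\Big)\Big\}-\frac{|a|_\lambda^2}{2n}
\le\sum_j\frac{a_j^2}{\lambda_j^2}.
\]
The right side has expectation at most $\rho$. By Pinsker's inequality and rounding, the expected distance between $Q_Y$ and the law of $[G]$ is at most $C\sqrt\rho$. This proves the first assertion.

{\bf The mixing inequality.}
Let $G'$ be an independent copy of $G$. The pair $(W,W+W')$ is within $C\sqrt\rho$ of $([G],[G]+[G'])$ in total variation. Put $J=G-[G]$, so that $[G+G']=[G]+[G'+J]$. Conditioning on $G$ shows that $([G],[G]+[G'])$ is within $\E\min(1,|J|_\lambda)$ of $([G],[G+G'])$.

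The law of $G$ is within $C\sqrt\rho$ of that of $W+U$, so the law of $J$ is within $C\sqrt\rho$ of that of $U$. Hence $\E\min(1,|J|_\lambda)\le C\sqrt\rho$. The second assertion now follows from \eqref{eq:rhc}, applied to the preimages of $A$ and $E$ under rounding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efron}]
Put $\delta'=\delta+\rho^{1/4}$, $\nu'=\nu/2$ and $\epsilon=(\delta'/\nu'^4)^{1/6}$. We may assume that $\epsilon$ is smaller than a universal constant. Then $\rho^{1/4}/\nu$ is also small.

By Lemma~\ref{lem:mult}, the event $\Omega'=\{\TV(Q_Y,Q)\le\rho^{1/4}\}$ has probability at least $1-C\rho^{1/4}$. Let $t,b,e$ equal $\hat t_{1-\alpha},\hat b,\hat e$ on $\Omega'$ and $+\infty$ elsewhere, regarded as functions of $W$. Let $F(w)=T(\mu+w)$.

On $\Omega'$, replacing $Q_Y$ by $Q$ changes a probability by at most $\rho^{1/4}$ for each perturbation involved. So conditions (i)--(iii) of Lemma~\ref{lem:core} hold with $\alpha+\rho^{1/4}$, $\kappa_0+2\rho^{1/4}$ and $\delta'$ in place of $\alpha$, $\kappa_0$ and $\delta$. Here $\delta'$ is also used in the definition of $D$.

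The laws of $Y+Z$ and $\mu+W+W'$ differ by at most $C\sqrt\rho$. Therefore (B) gives (iv) with $\nu'$ in place of $\nu$. Take $a=2\epsilon$. Since $(\epsilon\nu')^4\ge\delta'\ge\rho^{1/4}$, Lemma~\ref{lem:mult} gives (v) with $\psi=(\epsilon\nu')^4/2$. The noncoverage probability is thus at most $\alpha+9\epsilon+C\rho^{1/4}$, which proves the theorem.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
{\bf Parts (a) and (c).}
In (a), put $L=0$. By Markov's inequality, with probability at least $1-\pi/\delta^2$ the data are such that the assumed approximation fails with $P^*$-probability at most $\delta^2$. We work on this event. In particular, the approximation holds at $y=Y$.

When the approximation holds on all of $\mathcal Y$, the linear parts cancel and the second difference is at most $4\eta$ at every $x$. By Markov's inequality again, for all $Z$ outside a set of probability $\delta$, this happens for all $Z'$ outside a set of probability $\delta$. Hence $\hat e\le4\eta$. Let $q(u)$ be the $u$ quantile of $S=\|LW\|_\infty$. Comparing the deviations in Steps 1 and 2 with their linear parts gives
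\[
\hat b\le2\eta+\sqrt2\,\sigma\,\Phi^{-1}(1-\kappa_0+\delta^2),\qquad
q(1-\alpha-\delta^2)-2\eta\le\hat t_{1-\alpha}\le q(1-\alpha+\delta^2)+2\eta .
\]
For $L=0$ these bounds give $\hat R\le16\eta$, which is (a).

In (c), $\|T(Y)-\theta\|_\infty$ is within $\eta$ of $S$. So the band covers if $S\le q(1-\alpha-\delta^2)-3\eta$, and it fails to cover if $S>q(1-\alpha+\delta^2)+\xi$. This proves (c).

{\bf Part (b).}
The second difference is the difference of two increments in the direction $Z'$, taken at $Y+Z$ and at $Y$. Hence $\hat e\le2\omega(\delta/2)$. The deviation in Step 2 is the sum of the increments from $Y$ to $Y+Z$ and from $Y+Z$ to $Y+Z+Z'$. Hence $\hat b\le2\omega(\kappa_0/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We derive (B) by Le Cam's two-point argument. Fix a smooth function $\varphi$, supported in the unit ball, with $\varphi(0)=1$ and $\int\varphi=0$. For $x\in\K$ let
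\[
g=c'h^s\varphi\big((\cdot-x)/h\big),\qquad h=Kn^{-1/(2s+d)} .
\]
Choose $c'>0$ so that $g\in\Sigma(s,L_0)$ whenever $h\le1$. Then choose $K$ so that $c'K^s\ge C_0$. For large $n$ the support of $g$ lies in $[0,1]^d$.

Let $f\in\cF_0$ and $A=\{T_x(Y+Z)\ge f(x)\}$. Since $f+g\in\cF$, (R1) gives $P_{f+g}(A)\ge1/2$. The law of $Z$ given the data does not depend on $f$. So, by the Cauchy--Schwarz inequality,
\[
\tfrac14\le P_f(A)\,\E_f\Lambda^2,
\]
where $\Lambda$ is the likelihood ratio of the data under $f+g$ and $f$.

In regression, $\log\E_f\Lambda^2=\sum_ig(x_i)^2/{\sf Var}(W_1)$. In density estimation, $\log\E_f\Lambda^2\le n\int g^2/f$. Both are $O(nh^{2s+d})=O(1)$, uniformly in $f$ and $x$. The same argument with $-g$ treats the other side. Thus (B) holds for large $n$ with a fixed $\kappa>0$.

Under (T2), $\nu\to\kappa$ and $\delta\to0$. In density estimation also $\rho=O(k^2/n)\to0$. Theorems~\ref{thm:main} and~\ref{thm:efron} finish the proof.
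\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Let $\cF$ be the class of coordinatewise nondecreasing functions with a sufficiently large fixed Lipschitz constant. Then (R2) holds with $s=1$ and a small $L_0$.

Let $f\in\cF$ and $y=f+\varepsilon$, where the $\varepsilon_i$ are IID $N(0,\varsigma^2)$. Every element of $\mathcal Y$ has this form, with $\varsigma$ bounded. For an integer $1\le\ell<cm$, put $x^\pm=x\pm(\ell/m)(1,\ldots,1)$. Choosing $v=x^+$ for an upper bound and $u=x^-$ for a lower bound, and using monotonicity, we get
\[
|T_x(y)-f(x)|\le C\ell/m+\max_{u\le x}|\bar\varepsilon_{[u,x^+]}|+\max_{v\ge x}|\bar\varepsilon_{[x^-,v]}| .
\]
In each maximum the rectangles share a corner. The averages over two such rectangles, with $j_i$ and $j_i'$ points along the $i$th side, have covariance $\varsigma^2\prod_i\min(1/j_i,1/j_i')$. This is the covariance of a Brownian sheet at the points $(1/j_i)_i$ and $(1/j_i')_i$, multiplied by $\varsigma^2$. Each maximum is therefore stochastically bounded by $\varsigma\ell^{-d/2}$ times the supremum norm of a Brownian sheet on $[0,1]^d$, which has Gaussian tails.

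Taking $\ell/m\asymp n^{-1/(d+2)}$ gives (R1). Taking $\ell/m\asymp(\log n/n)^{1/(d+2)}$ and a union bound over $x$ gives the hypothesis of Theorem~\ref{thm:width}(a), with $\eta=C(\log n/n)^{1/(d+2)}$ and $\pi=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kde}]
Let $\cF$ be the class of densities in $\Sigma(2,L+1)$. Then (R2) holds for a small $L_0$. Let $\Pi$ denote averaging over cells, and put $M_{x,h}=h^{-1}M((x-\cdot)/h)$. At a fixed bandwidth $h\asymp n^{-1/5}$, the replicate has mean
\[
\int M_{x,h}\,\Pi f=\int M_{x,h}f-\int(M_{x,h}-\Pi M_{x,h})(f-\Pi f)=f(x)+O\Big(h^2+\frac1{k^2h}\Big).
\]
The error is $O(n^{-2/5})$, uniformly in $f$, $x$ and $h$.

Let $G(h)$ be the replicate at bandwidth $h$ minus its mean. For any function $g$, the average of $g$ over a bootstrap sample has unconditional variance at most $2\E g(X_1)^2/n$. Hence $G(h)$ and $hG'(h)$ have second moments $O(1/(nh))$. With $h_i=c_in^{-1/5}$,
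\[
\E\sup_{h_1\le h\le h_2}|G(h)|\le\E|G(h_1)|+\int_{h_1}^{h_2}\E|G'(h)|\,dh=O(n^{-2/5}).
\]
Markov's inequality gives (R1) with $s=2$, whatever the selector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
{\bf Part (a).}
Condition (B) is immediate. Write $\bar\Phi=1-\Phi$. For $\lambda>0$ define $u=u_n(\lambda)$ by $n\bar\Phi(u)=\lambda$, and put
\[
\pi_j=P^*\big(|(Y_j+Z_j)_+-(Y_j)_+|>u\big).
\]
An upward deviation larger than $u$ occurs with $Y_j\ge0$ with probability $\bar\Phi(u)/2$. With $Y_j<0$ it requires $Z_j>u+|Y_j|$, which has probability $o(\bar\Phi(u))$ by dominated convergence. A downward deviation larger than $u$ requires $Y_j>u$ and $Z_j<-u$. Hence $n\E\pi_j\to\lambda/2$.

The $\pi_j$ are independent and at most $2\lambda/n$. So $\sum_j\pi_j\to\lambda/2$ in probability, and the bootstrap distribution function at $u$ tends to $e^{-\lambda/2}$. Put $\lambda_0=-2\log(1-\alpha)$. For each $\epsilon\in(0,\lambda_0)$, with probability tending to one,
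\[
u_n(\lambda_0+\epsilon)\le\hat t_{1-\alpha}\le u_n(\lambda_0-\epsilon).
\]
The positive part is nondecreasing and $1$-Lipschitz, so $\hat b\le\sqrt2\,\Phi^{-1}(1-\kappa_0)=O(1/\log n)$. A shift of this size multiplies $\bar\Phi(u)$ by $1+o(1)$. Since $P(\|T(Y)\|_\infty\le u_n(\lambda))\to e^{-\lambda}$, the coverage tends to $e^{-\lambda_0}=(1-\alpha)^2$.

{\bf Part (b).}
We first find an odd, nondecreasing Lipschitz function $g$, equal to the identity near zero, such that
\[
m_\tau:=\max_{y^2+z^2\le1}\ \tau^{-1}|g(y+\tau z)-g(y)|<g(1).
\]
If $\tau>1$, let $g(y)=\max(-1,\min(y,1))$. The expression being maximized is at most $|z|$, and at $(0,\pm1)$ it equals $1/\tau$. By compactness, $m_\tau<1=g(1)$.

If $\tau<1$, choose $c'\in(\tau,1)$ and put $r=\{1-(c'-\tau)^2\}^{1/2}<1$. Let $g$ have slope $1$ on $[-c',c']$ and slope $1/r$ elsewhere. When $|y|\le c'-\tau$, both arguments of $g$ lie in $[-c',c']$. Otherwise $|z|\le r$. In both cases the expression is at most $1$, while $g(1)>1$.

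Now put $\ell=\sqrt{2\log n}$ and $g_n(y)=\ell\,g(y/\ell)$. Since $\max_j|Y_j|/\ell\to1$ in probability, $\|T(Y)\|_\infty/\ell\to g(1)$ in probability. Since $P(Y_j^2+Z_j^2>s)=e^{-s/2}$, we have $\max_j(Y_j^2+Z_j^2)\le(1+o_P(1))\ell^2$. Hence
\[
\tau^{-1}\|T(Y+\tau Z)-T(Y)\|_\infty\le(m_\tau+o_P(1))\,\ell .
\]
By Markov's inequality the same bound holds for $\hat t^{\,(\tau)}_{1-\alpha}$. Any sufficiently small $\epsilon$ with $(1+\epsilon)m_\tau+\epsilon<g(1)$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews(2000)]{andrews00}
D.~W.~K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica}, 68:399--405, 2000.

\bibitem[Arlot et~al.(2010)]{abr10}
S.~Arlot, G.~Blanchard, and E.~Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.}, 38:51--82, 2010.

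\bibitem[Beran(1997)]{beran97}
R.~Beran. Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.}, 49:1--24, 1997.

\bibitem[Blum et~al.(1993)]{blr93}
M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47:549--595, 1993.

\bibitem[Borell(1982)]{borell82}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

\bibitem[Calonico et~al.(2018)]{ccf18}
S.~Calonico, M.~D. Cattaneo, and M.~H. Farrell. On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{J. Amer. Statist. Assoc.}, 113:767--779, 2018.

\bibitem[Carter(2002)]{carter02}
A.~V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 30:708--730, 2002.

\bibitem[Cattaneo et~al.(2020)]{cjn20}
M.~D. Cattaneo, M.~Jansson, and K.~Nagasawa. Bootstrap-based inference for cube root asymptotics. \emph{Econometrica}, 88:2203--2219, 2020.

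\bibitem[Cattaneo et~al.(2026)]{cmu26}
M.~D. Cattaneo, R.~P. Masini, and W.~G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795, 2026.

\bibitem[Cheng and Chen(2019)]{cc19}
G.~Cheng and Y.-C. Chen. Nonparametric inference via bootstrapping the debiased estimator. \emph{Electron. J. Stat.}, 13:2194--2256, 2019. arXiv:1702.07027.

\bibitem[Chernozhukov et~al.(2014)]{cck14}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.}, 42:1787--1818, 2014.

\bibitem[Chernozhukov et~al.(2017)]{cck17}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352, 2017.

\bibitem[Datta et~al.(2024)]{dms24}
P.~Datta, S.~Mukherjee, and B.~Sen. Optimal confidence bands for shape-restricted regression in multidimensions. arXiv preprint, 2024.

\bibitem[Deng and Zhang(2020)]{dz20}
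H.~Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.}, 48:3672--3698, 2020.

\bibitem[D\"umbgen(2003)]{dumbgen03}
L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9:423--449, 2003.

\bibitem[Fang and Santos(2019)]{fs19}
Z.~Fang and A.~Santos. Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.}, 86:377--412, 2019.

\bibitem[Fokianos et~al.(2020)]{fln20}
K.~Fokianos, A.~Leucht, and M.~H. Neumann. On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. \emph{IEEE Trans. Inform. Theory}, 66:6389--6402, 2020.

\bibitem[Jain and Kuchibhotla(2023)]{jk23}
A.~Jain and A.~K. Kuchibhotla. Rectangular hull confidence regions for multivariate parameters. arXiv:2311.16598, 2023.

\bibitem[Joag-Dev and Proschan(1983)]{jp83}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

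\bibitem[Koike(2024)]{koike24}
Y.~Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, 2024.

\bibitem[Kosorok(2008)]{kosorok08}
M.~R. Kosorok. Bootstrapping the Grenander estimator. In \emph{Beyond Parametrics in Interdisciplinary Research}, pages 282--292. IMS, 2008.

\bibitem[Kuchibhotla et~al.(2024)]{kbw24}
A.~K. Kuchibhotla, S.~Balakrishnan, and L.~Wasserman. The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B}, 86:586--622, 2024.

\bibitem[Low(1997)]{low97}
M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554, 1997.

\bibitem[Mossel et~al.(2013)]{mos13}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23:1062--1097, 2013.

\bibitem[Politis and Romano(1994)]{pr94}
D.~N. Politis and J.~P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.}, 22:2031--2050, 1994.

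\bibitem[Sen et~al.(2010)]{sbw10}
B.~Sen, M.~Banerjee, and M.~Woodroofe. Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.}, 38:1953--1977, 2010.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem[Wainwright(2025)]{wainwright25}
M.~J. Wainwright. Wild refitting for black box prediction. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
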